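\documentclass{llncs}
\usepackage{amsmath, amsfonts, amssymb}

\newcommand{\turn}{\mathbf{turn}}
\newcommand{\enabled}{\mathbf{enabled}}
\newcommand{\safe}{\mathbf{safe}}
\newcommand{\allow}{\mathbf{allow}}
\newcommand{\dia}[1]{\langle #1 \rangle}
\newcommand{\edge}[1]{\stackrel{#1}{\longrightarrow}}

\begin{document}

\title{A Short Completeness Proof for\\ Restricted Strategy Logic, with Corrected Axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short, self-contained proof of completeness for Ba\c{s}kent's restricted strategy logic, over two-player game trees, finite or infinite, with a finite set of moves. The language and semantics are the original ones. Some of the original axioms are unsound, and we correct them. The model is defined by one greedy rule, and completeness of the underlying strategy logic is proved rather than assumed. We also show that validity is decidable and that explicitly given finite models can be checked in polynomial time.
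\end{abstract}

\section{Introduction}

A plan for a game can be overtaken by events: halfway through, a player may find that one of her moves is no longer open to her. Ba\c{s}kent \cite{bas} introduced \emph{restricted strategy logic} (RSL) to reason about such situations. It adds an operator that forbids a move to a version of the \emph{strategy logic} (SL) of Ramanujam and Simon \cite{rs}. His main theorem is that RSL is complete. His argument is a reduction to the completeness of SL, so the work of building a model is left to that earlier theorem.

What makes a model hard to build? Suppose we are told that a certain plan does \emph{not} keep a player safe. We must then produce a play that follows the plan and goes wrong after finitely many moves. There may be several such claims, and they may call for different outcomes of the same move. In a game tree, however, a move has only one outcome.

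In this paper we settle the conflict with a clock. The levels of the tree are cut into blocks of equal height, and the claims own the blocks in rotation. The outcome of each move is chosen as close as possible to a witness for the current owner. This rule is the entire construction. It needs no maximal consistent sets, no record of outstanding requirements, and no pasting of partial models. Its verification takes three short lemmas and uses only elementary modal reasoning.

The theorem needs a correction before it can be proved. Some axioms printed in \cite{bas} are false in the semantics given there. Indeed, with two or more moves, no consistent system containing the printed restriction axiom is complete (Proposition~\ref{printed}). We keep the whole language and all the models, and adjust those axioms to the truth definition.

Section~\ref{SL} fixes the definitions for SL. Section~\ref{RSL} adds restrictions, presents the construction, and states the results on completeness, model checking and decidability. Section~\ref{RW} compares the argument with earlier ones. All proofs are in the Appendix.

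\section{Strategy logic}\label{SL}

Throughout, SL is the logic as presented in \cite{bas}. There are two players, $1$ and $2$, and a finite nonempty set $\Sigma$ of moves. Finiteness is implicit in \cite{bas}, where formulas contain disjunctions over $\Sigma$. Player $i$ has a countable set $P^i$ of propositional variables, and $P = P^1 \cup P^2$.

A \emph{model} is a rooted tree with set of states $S$, whose edges $s \stackrel{a}{\Rightarrow} t$ are given by a partial function from $S \times \Sigma$ to $S$. It comes with a turn function $\lambda : S \to \{1,2\}$ and a valuation $V : S \to 2^P$. The tree may have leaves and may have infinite branches. We write $moves(s)$ for the set of labels of edges leaving $s$.

The \emph{basic formulas} $\psi$ of player $i$ are built from $P^i$ by $\neg$, $\wedge$ and $\dia{a}$ for $a \in \Sigma$. Her \emph{specifications} $\sigma$, and the \emph{formulas} $\varphi$, are given by
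\begin{align*}
\sigma &::= [\psi \to a]^i \mid \sigma + \sigma \mid \sigma \cdot \sigma,\\
\varphi &::= p \mid \turn_1 \mid \neg\varphi \mid \varphi \wedge \varphi \mid \dia{a}\varphi \mid (\sigma)_i : a \mid \sigma \rightsquigarrow_i \psi .
\end{align*}
We use the usual Boolean abbreviations, $[a]\varphi := \neg\dia{a}\neg\varphi$, and $\turn_2 := \neg\turn_1$.

At a state $s$, a specification enables a set $\sigma(s)$ of moves. The set $[\psi \to a]^i(s)$ is $\{a\} \cap moves(s)$ if $\lambda(s) = i$ and $s \models \psi$, and is $\Sigma$ otherwise. The operations $+$ and $\cdot$ act as union and intersection. Variables, connectives and $\dia{a}$ have their Kripke semantics. Further, $s \models \turn_1$ iff $\lambda(s) = 1$, and $s \models (\sigma)_i : a$ iff $a \in \sigma(s)$.

We call a formula $G = \sigma \rightsquigarrow_i \psi$ a \emph{goal}, and abbreviate
\begin{align*}
\enabled_\sigma &:= \textstyle\bigvee_{a \in \Sigma} (\dia{a}\top \wedge (\sigma)_i : a), &
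\allow^a_G &:= \turn_i \to (\sigma)_i : a,\\
\safe_G &:= \psi \wedge (\turn_i \to \enabled_\sigma), &
\Box_G\varphi &:= \textstyle\bigwedge_{a \in \Sigma} (\allow^a_G \to [a]\varphi).
\end{align*}
A \emph{$G$-play} is a finite path, possibly of length zero, in which every edge $t \stackrel{a}{\Rightarrow} t'$ has $t \models \allow^a_G$. Thus player $i$ follows $\sigma$ and her opponent moves freely. In this notation, the truth definition of \cite{bas} reads
\[
s \models G \quad\text{iff}\quad \text{every $G$-play from $s$ ends in a state satisfying } \safe_G .
\]
A formula is \emph{valid} if it holds at every state of every model.

The proof system has all instances of tautologies, modus ponens, generalization for each $[a]$, and the axioms $[a](\varphi \to \chi) \to ([a]\varphi \to [a]\chi)$ and $\dia{a}\varphi \leftrightarrow \neg[a]\neg\varphi$. In addition it has the following, where $G$ is any goal.
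\begin{center}
\begin{tabular}{l@{\quad}l}
(Det) & $\dia{a}\varphi \to [a]\varphi$\\
(S1) & $([\psi \to a]^i)_i : a \;\leftrightarrow\; (\turn_i \wedge \psi \to \dia{a}\top)$\\
(S2) & $([\psi \to a]^i)_i : c \;\leftrightarrow\; \neg(\turn_i \wedge \psi)$, \ for $c \neq a$\\
(S3) & $(\sigma + \sigma')_i : c \;\leftrightarrow\; (\sigma)_i : c \vee (\sigma')_i : c$\\
(S4) & $(\sigma \cdot \sigma')_i : c \;\leftrightarrow\; (\sigma)_i : c \wedge (\sigma')_i : c$\\
(Fix) & $G \to \safe_G \wedge \Box_G G$\\
(Ind) & from $\theta \to \safe_G \wedge \Box_G\theta$ infer $\theta \to G$
\end{tabular}
\end{center}

This is the system of \cite{bas} with duality made explicit and with two repairs. First, (S1) and (S2) replace the three printed axioms for $[\psi \to a]^i$, the last of which yields $\turn_i$ for both players when $\psi = \bot$. Second, the printed forms of (Fix) and (Ind) ask for $\enabled_\sigma$ even on the opponent's turn, which the truth definition does not. At a leaf belonging to the opponent, $\sigma \rightsquigarrow_i \top$ is true while $\enabled_\sigma$ is false. We have also corrected a misprinted player index in the opponent's clause of (Fix).

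\section{Restricted strategy logic}\label{RSL}

\subsection{Basics}

RSL has one more way of forming specifications. The \emph{restriction} $\sigma!a$ withdraws the move $a$ from $\sigma$:
\[
(\sigma!a)(s) = \sigma(s) \setminus \{a\}.
\]
Restrictions may be nested and combined freely with $+$ and $\cdot$. Formulas and their truth conditions are otherwise as above. The axiom proposed in \cite{bas} for the new operator is
\begin{equation}\label{old}
(\sigma!a)_i : c \;\leftrightarrow\; \turn_i \wedge \neg((\sigma)_i : a) \wedge (\sigma)_i : c .
\end{equation}
It cannot be kept, whatever the other axioms are.

\begin{proposition}\label{printed}
Let $|\Sigma| \geq 2$. A system with modus ponens that derives all instances of \eqref{old} and all valid formulas of RSL is inconsistent.
\end{proposition}

\subsection{A Case Study: Two Centipedes}

The trouble with \eqref{old} is visible at the root of the centipede game, where player $1$ can go across ($a$) or down ($d$). There $\sigma = [\top \to a]^1 + [\top \to d]^1$ enables both moves, so $\sigma!d$ enables $a$. According to \eqref{old}, it enables nothing.

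A second centipede shows the purpose of the clock. Remove the down moves and let the game run forever. For $p, q \in P^1$, consider the goals $\sigma \rightsquigarrow_1 \neg p$ and $\sigma \rightsquigarrow_1 \neg q$. Suppose we choose the valuation state by state, having promised that both goals will be false everywhere. No finite number of choices breaks this promise. Yet if we attend only to the first goal, we may choose $p \wedge \neg q$ every time, and the second goal comes out true. If the goals take turns, both $p$ and $q$ recur and the promise is kept. In general a witness may be several moves away, so each turn has to last for several moves.

\subsection{Axiomatization, Completeness, and Complexity}\label{main}

The system for RSL is that of Section~\ref{SL}, over the extended language, together with
\begin{center}
\begin{tabular}{l@{\quad}l}
(S5) & $(\sigma!a)_i : a \;\leftrightarrow\; \bot$\\
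(S6) & $(\sigma!a)_i : c \;\leftrightarrow\; (\sigma)_i : c$, \ for $c \neq a$.
\end{tabular}
\end{center}
We write $\vdash$ for derivability, and call $\varphi$ \emph{consistent} if $\not\vdash \neg\varphi$.

\begin{theorem}\label{complete}
Let $\Sigma$ be finite. A formula of RSL is derivable in the corrected system above iff it is valid over all game trees, finite or infinite. The same holds for SL, without {\rm (S5)} and {\rm (S6)}.\footnote{Completeness for infinite sets of premises is impossible for a sound finitary system. The formula $\neg([\bot \to a]^1 \rightsquigarrow_1 p)$ and the formulas $[b_1]\cdots[b_m](p \wedge \dia{a}\top)$, for $m \geq 0$ and $b_j \in \Sigma$, are finitely satisfiable but not jointly satisfiable.}
\end{theorem}

Fix a consistent formula $\varphi$. We describe a model for it.

\paragraph{Atoms.} The \emph{parts} of a formula are as follows.
\begin{itemize}
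\item Variables and $\turn_1$ have no parts. The parts of $\neg\chi$, $\chi \wedge \chi'$ and $\dia{a}\chi$ are their immediate subformulas.
\item The only part of $(\sigma)_i : c$ is the right-hand side of its axiom among (S1)--(S6).
\item The parts of a goal $G$ are $\safe_G$ and the formulas $\allow^a_G$ for $a \in \Sigma$.
\end{itemize}
Passing to a part lexicographically lowers the triple consisting of the number of occurrences of $\rightsquigarrow$, the length of the longest specification ($0$ if there is none), and the length of the formula. So we can argue by induction on parts, and the closure of a finite set under parts is finite.

Close $\varphi$ and one arbitrary goal under parts. Then add $\dia{a}G$ for each goal $G$ obtained and each $a \in \Sigma$. The resulting set $F$ is finite and closed under parts. Let $G_0, \dots, G_{k-1}$ be its goals, so that $k \geq 1$.

For $A \subseteq F$, let $\hat{A}$ be the conjunction of the members of $A$ and the negations of the members of $F \setminus A$. Call $A$ an \emph{atom} if $\hat{A}$ is consistent, and let $n$ be the number of atoms. By propositional logic, the disjunction of $\hat{A}$ over all atoms is derivable, and some atom $A_0$ contains $\varphi$. For atoms $A$ and $B$, write $A \edge{a} B$, and call $B$ an \emph{$a$-successor} of $A$, if $\hat{A} \wedge \dia{a}\hat{B}$ is consistent.

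\begin{lemma}\label{step}
Let $A$ be an atom and $a \in \Sigma$.
\begin{enumerate}
\item[\rm (a)] If $A \edge{a} B$ and $\dia{a}\chi \in F$, then $\dia{a}\chi \in A$ iff $\chi \in B$. In particular, all $a$-successors of $A$ contain the same goals.
\item[\rm (b)] $\vdash \hat{A} \to [a]\bigvee\{\hat{B} : A \edge{a} B\}$. In particular, if $A$ has no $a$-successor, it contains no formula $\dia{a}\chi$.
\end{enumerate}
\end{lemma}

\paragraph{Distances.} For a goal $G \in F$, a \emph{$G$-step} is an edge $A \edge{a} B$ with $\allow^a_G \in A$. Let $\delta_G(A)$ be the least number of $G$-steps leading from $A$ to an atom that omits $\safe_G$, or $\infty$ if no such atom can be reached. A shortest path repeats no atom, so every finite distance is less than $n$.

\begin{lemma}\label{distance}
For every goal $G \in F$ and atom $A$, we have $G \in A$ iff $\delta_G(A) = \infty$.
\end{lemma}

\paragraph{The tree.} The states are words $w$ over $\Sigma$, each labelled by an atom $\ell(w)$. The root is the empty word, labelled $A_0$. The \emph{owner} of $w$ is the goal $G_j$ with $j = \lfloor |w|/n \rfloor \bmod k$, so the goals own $n$ consecutive levels each, in rotation. The tree grows by a single rule.
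\begin{quote}
\emph{If $\ell(w)$ has an $a$-successor, add the edge $w \stackrel{a}{\Rightarrow} wa$. Label $wa$ by an $a$-successor of $\ell(w)$ with least $\delta_G$, where $G$ is the owner of $w$.}
\end{quote}
Ties, including ties at $\infty$, are broken by a fixed ordering of the atoms. Put $V(w) = P \cap \ell(w)$, and let $\lambda(w) = 1$ iff $\turn_1 \in \ell(w)$. This defines a model.

\begin{lemma}\label{truth}
For every $\chi \in F$ and state $w$, we have $w \models \chi$ iff $\chi \in \ell(w)$.
\end{lemma}

In particular $\varphi$ holds at the root, which gives completeness.

\paragraph{Complexity.} The second main result of \cite{bas} places model checking in PSPACE by a translation into CTL*. Direct evaluation gives a better bound. By a \emph{finite game graph} we mean a structure defined like a model, except that it is finite and need not be a tree. The truth clauses apply unchanged. They refer only to the labels of states and to outgoing paths, so a graph and its unfolding into a tree satisfy the same formulas at corresponding states.

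\begin{theorem}\label{check}
On an explicitly given finite game graph, in particular a finite tree, the states satisfying a formula $\varphi$ of SL or RSL can be computed in time $O(|\varphi| \cdot |S| \cdot |\Sigma|)$. Hence this model checking problem is in {\rm P}, and so in {\rm PSPACE}.
\end{theorem}

Since the clock is periodic, we can also answer the decidability question left open in \cite{bas}.

\begin{corollary}\label{decide}
For finite $\Sigma$, validity in SL and in RSL is decidable.
\end{corollary}

\section{Related Work and Conclusion}\label{RW}

The logic RSL and the statement of its completeness are due to Ba\c{s}kent \cite{bas}, who also records (S5) as a theorem. His reduction is brief because it assumes the completeness of SL. It also depends on \eqref{old}, and it uses (Fix) to remove restrictions from goals, although (Fix) is an implication with the goal on both sides. We use no result from that paper.

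The specifications, and the axiom and induction rule for goals, come from Ramanujam and Simon \cite{rs}. Their completeness proof uses maximal consistent sets together with atoms, and extends a tree in stages to meet outstanding requirements. Their language is richer than the SL of \cite{bas}: it can refer to the past and to the opponent's strategy. We make no claim about those features.

Most of our ingredients are classical. The set $F$ is a closure in the manner of Fischer and Ladner \cite{fl}. The graph of atoms and the invariant in the proof of Lemma~\ref{distance} follow Kozen and Parikh \cite{kp}. For propositional dynamic logic that graph is already a model. Here it is not, because an atom may have several $a$-successors. Ben-Ari, Halpern and Pnueli \cite{bhp} overcame this obstacle for deterministic propositional dynamic logic. Goals can be expressed in that logic, so Corollary~\ref{decide} could also be derived from their decision procedure. Serving eventualities in rotation is a familiar idea too. Emerson and Halpern \cite{eh} build a finite fragment for each state and eventuality and paste the fragments together cyclically, and Zenger \cite{zen} schedules formulas during proof search to obtain functional models. The algorithm of Theorem~\ref{check} is the labelling method of Clarke, Emerson and Sistla \cite{ces}.

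Our simplification lies in the passage from atoms to a game tree. The schedule depends on depth alone, so there are no fragments to build and no requirements to track. This suffices because of Lemma~\ref{step}(a): all candidates for the outcome of a move contain the same goals. A choice made for one goal may therefore delay the witness for another, but cannot put it out of reach. Restrictions enter only through (S5) and (S6), and need no separate argument.

\appendix
\section*{Appendix: Proofs}

\begin{proof}[Proposition \ref{printed}]
Take $c \neq a$ and $\sigma = [\bot \to a]^i$. Then $\sigma(s) = \Sigma$ at every state. So $(\sigma)_i : a$ and $(\sigma!a)_i : c$ are valid, hence derivable. By \eqref{old}, the second implies the negation of the first. \qed
\end{proof}

\begin{proof}[Lemma \ref{step}]
(a) If $\chi \in B$, then $\vdash \dia{a}\hat{B} \to \dia{a}\chi$. If $\chi \notin B$, then $\vdash \dia{a}\hat{B} \to \dia{a}\neg\chi$, and so $\vdash \dia{a}\hat{B} \to \neg\dia{a}\chi$ by (Det). Since $\hat{A} \wedge \dia{a}\hat{B}$ is consistent, $A$ contains $\dia{a}\chi$ in the first case and omits it in the second. The claim about goals follows because $\dia{a}G \in F$ for every goal $G \in F$.

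(b) Generalization gives $\vdash [a]\bigvee_B \hat{B}$, where $B$ ranges over all atoms. If $B$ is not an $a$-successor of $A$, then $\vdash \hat{A} \to [a]\neg\hat{B}$, so under the hypothesis $\hat{A}$ that disjunct can be dropped. If none remains, then $\vdash \hat{A} \to [a]\bot$, which excludes every $\dia{a}\chi$ from $A$. \qed
\end{proof}

\begin{proof}[Lemma \ref{distance}]
Suppose $G \in A$. By (Fix), $\safe_G \in A$. For a $G$-step $A \edge{a} B$, (Fix) also gives $\vdash \hat{A} \to [a]G$. As $\hat{A} \wedge \dia{a}\hat{B}$ is consistent, $G \in B$. So every atom reachable from $A$ by $G$-steps contains $G$ and $\safe_G$, and $\delta_G(A) = \infty$.

For the converse, let $\theta = \bigvee\{\hat{B} : \delta_G(B) = \infty\}$, and consider any atom $A$ with $\delta_G(A) = \infty$. It contains $\safe_G$. If $\allow^a_G \notin A$, then $\vdash \hat{A} \to \neg\allow^a_G$. If $\allow^a_G \in A$, then every $a$-successor of $A$ has infinite distance, so $\vdash \hat{A} \to [a]\theta$ by Lemma~\ref{step}(b). Hence $\vdash \hat{A} \to \safe_G \wedge \Box_G\theta$. Taking the disjunction over these $A$ gives $\vdash \theta \to \safe_G \wedge \Box_G\theta$. By (Ind), $\vdash \theta \to G$, so each such $A$ contains $G$. \qed
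\end{proof}

\begin{proof}[Lemma \ref{truth}]
We use induction on parts. For variables and $\turn_1$ the claim holds by definition, and the Boolean cases follow from the consistency of atoms. For $\dia{a}\chi$, use Lemma~\ref{step}(a) if $wa$ is a state and Lemma~\ref{step}(b) if it is not. A formula $(\sigma)_i : c$ belongs to the same atoms as its part, by its axiom. It also holds at the same states as its part, by the definition of $\sigma(s)$.

Now let $G$ be a goal. By the induction hypothesis, $\safe_G$ and each $\allow^a_G$ hold exactly at the states whose labels contain them.

Suppose $G \in \ell(w)$. The labels along any $G$-play from $w$ form a path of $G$-steps. By Lemma~\ref{distance}, the last label contains $\safe_G$. Hence $w \models G$.

Suppose $G \notin \ell(w)$. We follow a $G$-play from $w$ through states whose labels omit $G$. At such a state $u$, Lemma~\ref{distance} gives $\delta_G(\ell(u)) < n$. If this distance is $0$, we stop. Otherwise, let $\ell(u) \edge{a} B$ be the first $G$-step of a shortest path to an atom omitting $\safe_G$. Then $ua$ is a state and $u \models \allow^a_G$, and we move to $ua$. Two things hold.
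\begin{enumerate}
\item The new label omits $G$. Indeed, $G \notin B$ by Lemma~\ref{distance}, and $\ell(ua)$ contains the same goals as $B$ by Lemma~\ref{step}(a).
\item If $G$ owns $u$, the distance drops, since $\delta_G(\ell(ua)) \leq \delta_G(B) < \delta_G(\ell(u))$.
\end{enumerate}
If we never stopped, we would pass through $n$ consecutive levels owned by $G$. A natural number less than $n$ would then drop $n$ times in a row, which is impossible. So the play ends at a state where $\safe_G$ fails, and $w \not\models G$. \qed
\end{proof}

\begin{proof}[Theorem \ref{complete}]
For soundness, the normal modal axioms and rules are standard, and (Det) holds because a move has at most one outcome. Axioms (S1)--(S6) restate the definition of $\sigma(s)$. Axiom (Fix) holds because the path of length zero is a $G$-play, and an allowed move followed by a $G$-play is a $G$-play. If the premise of (Ind) is valid, then $\theta$ is preserved along $G$-plays and implies $\safe_G$, so the conclusion is valid.

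For completeness, suppose $\not\vdash \chi$. Then $\varphi = \neg\chi$ is consistent. By Lemma~\ref{truth} it holds at the root of the tree built for it, so $\chi$ is not valid.

Taking parts never introduces a restriction. The same argument therefore applies within the language and the system of SL. \qed
\end{proof}

\begin{proof}[Theorem \ref{check}]
Process the at most $|\varphi|$ subformulas and specifications occurring in $\varphi$ from the inside out. For each one, tabulate its truth value or its set of enabled moves at every state. Except for goals, the defining clause yields the table from earlier tables in time $O(|S| \cdot |\Sigma|)$.

For a goal $G = \sigma \rightsquigarrow_i \psi$, the tables for $\sigma$ and $\psi$ give, within the same bound, the allowed edges and the states where $\safe_G$ fails. One backward search from these states along allowed edges finds exactly the states where $G$ is false. There are at most $|S| \cdot |\Sigma|$ edges, so the search also meets the bound. \qed
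\end{proof}

\begin{proof}[Corollary \ref{decide}]
By soundness, a satisfiable formula $\varphi$ is consistent, so it holds at the root of the tree of Section~\ref{main}. In that tree, the pair $(\ell(w), |w| \bmod kn)$ determines $V(w)$, $\lambda(w)$, $moves(w)$ and the corresponding pair of each child. The tree is thus the unfolding of a game graph with at most $kn^2 \leq |F| \cdot 4^{|F|}$ states, whose valuation uses only variables in $F$. Conversely, a game graph in which $\varphi$ holds at some state unfolds to a model of $\varphi$.

The set $F$ is computable from $\varphi$. So satisfiability, and hence validity, is decided by checking these finitely many graphs with Theorem~\ref{check}. \qed
\end{proof}

\end{document}
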